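# Global identifiability of disease incidence when race/ethnicity is missing not at random

Claude

*Autonomous unpublished manuscript*

**Abstract.** Racial disparities in disease must often be estimated from case reports in which race/ethnicity is missing not at random. Trangucci, Chen and Zelner (2023) proposed a Poisson selection model for such data, with census denominators, and gave rank conditions for its local identifiability. We give necessary and sufficient conditions for global identifiability. One criterion covers the whole parameter space. A weaker one, for census tables without empty cells, covers the parameter values under which some stratum has race/ethnicity recorded for at least half of its cases. The constant one half is sharp. For such tables we also show that full column rank leaves at most two parameter values with the same distribution. Three strata with distinct covariates identify almost every parameter value, for any number of groups. Finally, we find exactly how many strata are needed for almost every table to meet each criterion. With $N\ge3$ age bands, two sexes and $J$ groups, the thresholds are $N\ge 2J$ and $N\ge 2J-3$.

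## 1. Introduction

Health departments use case reports to compare the burden of disease across racial and ethnic groups. Many reports omit race/ethnicity, and the chance of omission may depend on the omitted value. A comparison that ignores this dependence can attribute to the disease a difference that was produced by record keeping.

Trangucci, Chen and Zelner (2023), hereafter TCZ, model incidence and missingness jointly. Their data are case counts in $I$ strata and $J$ groups, an $I\times J$ census table $\mathbf E$, and an $I\times K$ matrix $\mathbf Z$ of stratum covariates. Their main result, Theorem 2.2, asserts local identifiability under rank conditions that include $I\ge J+K$.

Local identifiability does not exclude a second, distant parameter value with the same likelihood. We show that this happens under TCZ's conditions: a relative risk of $1$ can be indistinguishable from a relative risk of $1.8$. We then strengthen their theorem in three ways.

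1. We give necessary and sufficient conditions for **global** identifiability (Theorems 1 and 2).
2. For tables without empty cells, we characterize local identifiability exactly and dispense with $I\ge J+K$. We also prove global identifiability at almost every parameter value from three strata (Theorems 3 and 4).
3. For every covariate design, we find the sharp number of strata at which almost every census table meets each global criterion (Theorem 5).

### 1.1. Alternative approaches

The closest work is TCZ, whose Theorem 2.1 gives global identifiability when there are no covariates. We know of no later sharpening of their result with covariates.

Papadopoulos and Santos Silva (2012) observed that the Poisson-logit model for under-reported counts is unchanged by reversing the sign of the reporting coefficients and adjusting the rate coefficients. The reflection in Section 2.1 is their transformation. In our setting the unlabelled cases are counted, so the reflection usually changes the distribution, and we determine when it does not. Tomo, Eguchi and Yoneoka (2026) prove identifiability up to a related symmetry in zero-inflated logistic regression, using continuous covariates. Here there are only finitely many strata.

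Molenberghs et al. (2008) showed that every model with data missing not at random has an equally well fitting counterpart with data missing at random (MAR). The pair (5) below is an instance of their idea. Theorem 2 turns on whether the counterpart stays inside the parametric family.

Other methods use information that is unavailable here. Beppu and Morikawa (2023) characterize identifiability for categorical data given a covariate that does not affect missingness. Hirano et al. (2001) and Sadinle and Reiter (2019) identify additive missingness mechanisms from auxiliary margins of the incomplete variable. A census gives that margin for the population, but not for the cases.

Identifiability outside a null set is studied for latent class models by Allman, Matias and Rhodes (2009). The dimension count in Theorem 5(a) is of the kind used in phase retrieval by Balan, Casazza and Edidin (2006).

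### 1.2. Considerations when using the existing rank conditions

Apart from positivity constraints, TCZ assume

- (S.a) $\operatorname{rank}\mathbf E=J$;
- (S.b) $\operatorname{rank}\mathbf Z=K$;
- (S.c) $I\ge J+K$;
- (S.g) $\operatorname{rank}\big[\operatorname{diag}(\mathbf E_{[:,1]})\mathbf Z\ \cdots\ \operatorname{diag}(\mathbf E_{[:,J]})\mathbf Z\ \ \mathbf E\big]>J+K$.

Their proof asserts that these conditions make the Fisher information positive definite everywhere. Section 2.2.1 shows that they do not, and that with empty cells even local identifiability can fail. Our proofs therefore do not use their theorem. Theorem 3 recovers its conclusion for tables without empty cells, provided the covariates are not collinear with an intercept, and needs neither (S.c) nor (S.g). Theorem 4 applies to every design whose Fisher information is in fact positive definite everywhere.

### 1.3. Paper roadmap

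Section 2 defines the model and states the theorems. Section 3 applies them to the age-sex design that TCZ used for Wayne County, Michigan. Section 4 discusses limitations, and the appendices contain the longer proofs.

## 2. Methods

Let $J\ge2$, and let $\mathbf E$ have nonnegative entries and no zero row. A stratum is *complete* if its row of $\mathbf E$ has no zero entry. The table is *positive* if all strata are complete. Products, ratios, powers and logarithms of vectors are entrywise, and $x\propto y$ means that $x$ is a nonzero multiple of $y$.

Let $X_{ij}$ count the cases in stratum $i$ recorded as belonging to group $j$. Let $M_i$ count the cases in stratum $i$ with no recorded group. In TCZ's model these counts are independent, with

$$
\begin{aligned}
X_{ij}&\sim\text{Poisson}(\mu_{ij}p_{ij}), & \mu_{ij}&=E_{ij}\lambda_j e^{z_i^T\beta},\\
M_i&\sim\text{Poisson}\Big(\sum_j\mu_{ij}(1-p_{ij})\Big), & p_{ij}&=\big(1+e^{-z_i^T\gamma-\eta_j}\big)^{-1}.
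\end{aligned}\tag{1}
$$

The parameter is $\theta=(\lambda,\eta,\beta,\gamma)\in\Theta=(0,\infty)^J\times\mathbb R^J\times\mathbb R^K\times\mathbb R^K$.

Two parameter values are *equivalent* if they give the same distribution. A *twin* of $\theta$ is an equivalent value different from $\theta$. Following Rothenberg (1971), $\theta$ is *globally identifiable* if it has no twin in $\Theta$. It is *locally identifiable* if some neighborhood of it contains no twin.

We assume throughout that the model would be identifiable if no labels were missing:

- **(A)** If $z_i^Th+k_j=0$ whenever $E_{ij}>0$, then $h=0$ and $k=0$.

Without (A), no parameter value is even locally identifiable. For a positive table, (A) says that $[\mathbf 1\ \mathbf Z]$ has rank $K+1$. We write $V$ for the column space of $[\mathbf 1\ \mathbf Z]$.

Put

$$
u_i=e^{-z_i^T\gamma},\qquad v_j=e^{-\eta_j},\qquad \pi_{ij}=\frac{E_{ij}\lambda_j}{(\mathbf E\lambda)_i},\qquad \bar p_i=\sum_j\pi_{ij}p_{ij}.
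$$

Thus $u_iv_j$ is the odds that a label is missing, and the rows of $\boldsymbol\Pi=(\pi_{ij})$ sum to one. The number $\bar p_i$ is the share of expected cases in stratum $i$ that carry a label, so it is determined by the distribution of the data. For a second parameter value $\theta'$, put $r=e^{\mathbf Z(\beta'-\beta)}$ and $s=\lambda'/\lambda$.

**Lemma 1.** *The values $\theta$ and $\theta'$ are equivalent if and only if*

$$
1+u_i'v_j'=r_is_j(1+u_iv_j)\quad\text{whenever }E_{ij}>0,\tag{2}
$$

$$
\boldsymbol\Pi s=1/r.\tag{3}
$$

*Equivalent values with $\lambda'\propto\lambda$ are equal. Hence every twin of $\theta$ has nonconstant $s$, and is determined by $s$ up to scale.*

*Proof.* Equation (2) equates the means of $X_{ij}$. Equation (3) equates the means of the totals $M_i+\sum_jX_{ij}$. If $s$ is constant, (3) gives $r_is_j=1$, so (A) gives $(\lambda',\beta')=(\lambda,\beta)$. Then (2) and (A) give $(\eta',\gamma')=(\eta,\gamma)$. ∎

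Our criteria compare a set that depends only on the census with two sets that depend only on the covariates:

$$
\begin{aligned}
\mathcal R(\mathbf E)&=\{\mathbf Eb/\mathbf Ea:\ a,b\in(0,\infty)^J\},\\
\mathcal S_1&=\{w\in(0,\infty)^I:\ w\text{ is nonconstant and }\log w\in V\},\\
\mathcal S_2&=\{w\in\mathcal S_1:\ \log(\mathbf 1+w)\in V\}.
\end{aligned}
$$

### 2.1. Identifiability over the whole parameter space

Define the *reflection* of $\theta$ by $\theta^*=(\lambda e^\eta,-\eta,\beta+\gamma,-\gamma)$. It has $s=1/v$ and $r=1/u$, and it always satisfies (2). It is therefore equivalent to $\theta$ exactly when

$$
u=\boldsymbol\Pi(1/v),\qquad\text{that is,}\qquad \sum_j\pi_{ij}\frac{p_{ij}}{1-p_{ij}}=1\ \text{ for all }i.\tag{4}
$$

**Theorem 1.** *Every $\theta\in\Theta$ is globally identifiable if and only if both of the following hold:*

- *(G.a) $\mathbf E$ has rank $J$;*
- *(G.b) $\mathcal R(\mathbf E)\cap\mathcal S_1=\emptyset$.*

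*Proof.* If $\theta'$ is a twin of $\theta$, then $\lambda'\not\propto\lambda$, and (3) gives $\mathbf E\lambda'/\mathbf E\lambda=1/r$. If this ratio is constant, (G.a) fails. Otherwise (G.b) fails.

Conversely, if either condition fails, there are non-proportional positive vectors $a,b$ with $\log(\mathbf Eb/\mathbf Ea)\in V$. For (G.a), take $a=\mathbf 1$ and let $b-a$ be a small nonzero null vector of $\mathbf E$. Rescale $b$ so that $\mathbf Eb/\mathbf Ea=e^{-\mathbf Z\gamma}$ for some $\gamma$. Then $\theta=(a,\log(b/a),0,\gamma)$ satisfies (4), and its reflection has $\lambda^*=b\ne a$. ∎

The two conditions say that the stratum totals alone determine $(\lambda,\beta)$. In the worst case, then, the recorded labels do not help. However, the twins constructed in the proof require heavy missingness.

### 2.2. Identifiability when some stratum has half of its labels

Our main result gives the exact criterion once that worst case is set aside.

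**Theorem 2.** *Let $\mathbf E$ be positive. The following are equivalent.*

1. *Every $\theta$ with $\bar p_i\ge\frac12$ for at least one stratum $i$ is globally identifiable.*
2. *Both of the following hold:*
   - *(H.a) $\mathbf E$ has rank $J$;*
   - *(H.b) $\mathcal R(\mathbf E)\cap\mathcal S_2=\emptyset$.*
3. *No $\theta\in\Theta$ has a twin other than its reflection.*

The proof is in Appendix B. It rests on a classification of all twins, obtained by viewing (2) as two factorizations of a matrix of rank at most two. Statement 1 places no restriction on the competing parameter value. When the three statements hold, $\theta$ has a twin exactly when $\eta$ is nonconstant and (4) holds.

The proof also gives a sufficient condition for tables with empty cells. If the complete strata satisfy (H.a) and (H.b), with $V$ restricted to them, then $\theta$ is globally identifiable whenever some complete stratum has $\bar p_i\ge\frac12$.

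#### 2.2.1. Model intuition

Suppose that $w=\mathbf Eb/\mathbf Ea$ lies in $\mathcal S_2$, and consider

$$
\begin{aligned}
\mu_{ij}&=E_{ij}(a_j+b_j), & p_{ij}&=\frac{a_j}{a_j+b_j};\\
\mu_{ij}'&=E_{ij}a_j(1+w_i), & p_{ij}'&=\frac1{1+w_i}.
\end{aligned}\tag{5}
$$

Both lines belong to model (1), because $\log w$ and $\log(\mathbf 1+w)$ lie in $V$. Both give $X_{ij}$ the mean $E_{ij}a_j$ and $M_i$ the mean $(\mathbf Eb)_i$. In the first line missingness depends only on race/ethnicity. In the second it depends only on the stratum, so the data are MAR. Theorem 2 says that if the design can separate these two simple mechanisms, it can separate all mechanisms in the model up to reflection.

For an example, take two groups, three age bands and two sexes, with main effects of age and sex. Then $(I,J,K)=(6,2,3)$. Let the census rows be $(3000,1000)$ for the first sex and $(1000,3000)$ for the second. The columns of the matrix in (S.g) span all products of a function of age with a function of sex. Its rank is therefore $6>J+K$, and all of TCZ's conditions hold.

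Take $a=(0.009,0.005)$ and $b=(0.001,0.005)$. The two lines of (5) become:

| | Relative risk, group 1 to group 2 | Probability of a recorded label |
|---|---|---|
| First line | $1$ | $0.9$ and $0.5$, by group |
| Second line | $1.8$ | $0.8$ and $0.6$, by sex |

Under both, $(X_{i1},X_{i2},M_i)$ has mean $(27,5,8)$ for the first sex and $(9,15,16)$ for the second.

This design also has singular Fisher information at $\gamma=0$, $\eta=0$. Dividing the rows of $[\operatorname{diag}(\mathbf E\lambda)\mathbf Z\ \ \mathbf E]$ by $\mathbf E\lambda$ puts every column in $V$. The rank is thus at most $4<J+K$ for every $\lambda$, and Theorem 4(b) below applies.

Finally, change the census rows to $(1000,0)$ and $(0,1000)$. TCZ's conditions still hold, but group is confounded with sex. Condition (A) fails, and no parameter value is locally identifiable.

### 2.3. Identifiability at individual parameter values

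When the criteria fail, twins are still few in number and confined to exceptional parameter values, under weak conditions.

**Theorem 3.**

- *(a) If the complete rows of $\mathbf E$ have rank $J$, every $\theta$ has at most one twin.*
- *(b) If $z_i^T\gamma\ne z_k^T\gamma$ for two complete strata $i$ and $k$, then $\theta$ is locally identifiable.*
- *(c) If $\gamma=0$ and $\operatorname{rank}\mathbf E<J$, then $\theta$ is not locally identifiable.*

*In particular, for a positive table, $\theta$ is locally identifiable if and only if $\gamma\neq0$ or $\operatorname{rank}\mathbf E=J$.*

The proof is in Appendix C. The example above attains the bound in (a).

**Theorem 4.** *(a) Lebesgue-almost every $\theta$ is globally identifiable if either of the following holds:*

- *(P.a) three complete strata have distinct covariate vectors;*
- *(P.b) $[\operatorname{diag}(\mathbf E\lambda)\mathbf Z\ \ \mathbf E]$ has rank $J+K$ for some positive $\lambda$.*

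*(b) Condition (P.b) holds whenever the Fisher information is positive definite at some point with $\gamma=0$ and $\eta$ constant.*

*(c) Two strata do not suffice in (P.a). If $I=2$, $(z_1,z_2)=(0,1)$ and $\mathbf E$ is positive of rank two, then a nonempty open set of parameter values have twins.*

The proof is in Appendix D. Under (P.a), the model is identifiable almost everywhere exactly when the complete-data model is identifiable. This holds for any $J$, even if $\mathbf E$ has rank one.

### 2.4. The number of strata required

We now fix $\mathbf Z$ and ask when the criteria hold for a typical census table. Call $w\in\mathbb R^I$ *admissible* if no value occurs in $J$ or more of its entries. For $\mathcal S=\mathcal S_1$ or $\mathcal S_2$, define

$$
d(\mathcal S)=\max\ \dim\big(T_w\mathcal M+\operatorname{span}\{\mathbf 1,w,w^2\}\big).
$$

The maximum is over smooth submanifolds $\mathcal M\subset\mathcal S$ and admissible points $w\in\mathcal M$, and $T_w\mathcal M$ is the tangent space. We set $d(\mathcal S)=-\infty$ if $\mathcal S$ has no admissible point. Since $I\ge J$ is necessary for both criteria, we assume it.

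**Theorem 5.** *Let $[\mathbf 1\ \mathbf Z]$ have rank $K+1$, let $I\ge J$, and let $\mathcal S$ be $\mathcal S_1$ or $\mathcal S_2$.*

- *(a) If $I\ge 2J-3+d(\mathcal S)$, almost every positive table has rank $J$ and satisfies $\mathcal R(\mathbf E)\cap\mathcal S=\emptyset$.*
- *(b) Otherwise $\mathcal R(\mathbf E)\cap\mathcal S\ne\emptyset$ on a nonempty open set of positive tables, which includes integer tables.*
- *(c) If some covariate vector is shared by $J$ strata, then $d(\mathcal S_1)=-\infty$. Otherwise*

$$
d(\mathcal S_1)=\max_\beta\ \operatorname{rank}\big[\mathbf 1\ \ \mathbf Z\ \ e^{\mathbf Z\beta}\ \ e^{-\mathbf Z\beta}\big]\le K+3 .
$$

- *(d) If $2J-3+d(\mathcal S_2)\le I<2J-3+d(\mathcal S_1)$, then for every $\varepsilon>0$ some positive table satisfies (H.a) and (H.b) but has twins with all $\bar p_i>\frac12-\varepsilon$.*

The proof is in Appendix E. By (a) and (c), $I\ge2J+K$ strata suffice, for any covariate design, to make almost every table globally identifiable at every parameter value. Part (d) shows that the constant $\frac12$ in Theorem 2 cannot be lowered. The next section gives designs to which (d) applies.

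## 3. Application to the age-sex design for Wayne County

### 3.1. Main-effects designs

For the designs used in practice, both thresholds are explicit.

**Proposition 6.** *Suppose that the strata are classified by factors with at least two levels each, that every combination of levels occurs, and that $V$ consists of the sums of main effects.*

*Then $\mathcal S_2$ is the set of nonconstant positive vectors that depend on a single factor. Moreover, $d(\mathcal S_2)$ is the largest number of levels of a factor whose levels each contain fewer than $J$ strata. It is $-\infty$ if there is no such factor.*

*Proof.* Every $w\in\mathcal S_1$ is a product of positive functions of single factors. Suppose two of these functions are nonconstant. Fixing the other factors turns $\mathbf 1+w$ into a two-way array of rank two, whereas $\log(\mathbf 1+w)\in V$ forces rank one. So each $w\in\mathcal S_2$ depends on one factor. The converse is immediate.

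Near such a $w$, the set $\mathcal S_2$ coincides with the linear space of functions of that factor, and this space contains $\mathbf 1$, $w$ and $w^2$. It has admissible points exactly when each level contains fewer than $J$ strata. ∎

**Corollary 7.** *Take $N\ge3$ age bands and two sexes, with main effects, so that $I=2N$ and $K=N$.*

- *(a) Almost every positive table meets the criterion of Theorem 1 if and only if $N\ge2J$.*
- *(b) Almost every positive table meets the criterion of Theorem 2 if and only if $N\ge2J-3$.*

*Proof.* If $I<J$, both criteria and both inequalities fail, so assume $I\ge J$.

A vector lies in $V$ exactly when its difference between the sexes is constant in age. For $w_{nm}=f_ng_m$, the differences for $w$ and $1/w$ are $(g_1-g_2)f$ and $(g_1^{-1}-g_2^{-1})/f$. These are independent modulo constants when $g_1\ne g_2$ and $f$ takes at least three values. Hence $d(\mathcal S_1)=N+3$.

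By Proposition 6, $d(\mathcal S_2)=N$ if $J\ge3$, and $d(\mathcal S_2)=-\infty$ if $J=2$. Now apply Theorem 5. ∎

TCZ use $N=9$ age bands. For almost every positive table, the guarantees are as follows. All the ranges in the last four rows are exact.

| Conclusion | Result | Number of groups |
|---|---|---|
| Local identifiability | TCZ, Theorem 2.2 | $J\le8$ |
| Local identifiability at every $\theta$, with at most one twin | Theorem 3 | $J\le18$ |
| Global identifiability at almost every $\theta$ | Theorem 4 | any $J$ |
| Global identifiability whenever some $\bar p_i\ge\frac12$ | Corollary 7(b) | $J\le6$ |
| Global identifiability at every $\theta$ | Corollary 7(a) | $J\le4$ |

Their data analysis has $J=5$, which lies between the two global thresholds. An open set of tables then admits twins. For almost every table, however, twins require more than half of the labels to be missing in every stratum of the area analyzed. TCZ report that about 18% of labels were missing county-wide.

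### 3.2. Checking a given table

Let $e_{n1}$ and $e_{n2}$ be the census rows for the two sexes in age band $n$. Conditions (H.a) and (H.b) hold if both of the following do:

- (T.a) one of the two sex-specific $N\times J$ tables has rank $J$;
- (T.b) no skew-symmetric matrix $\mathbf C$ of rank two satisfies $e_{n1}^T\mathbf Ce_{n2}=0$ for all $n$.

To see this, let $w=\mathbf Eb/\mathbf Ea$ be nonconstant. If $w$ depends only on sex, each sex-specific table has a nonzero null vector of the form $b-ta$, contrary to (T.a). If $w$ depends only on age, then $\mathbf C=ab^T-ba^T$ violates (T.b).

For $N=9$ and $J=5$, condition (T.b) involves nine linear equations in ten unknowns. It holds if the solutions are the multiples of one matrix of rank four, which can be checked in exact arithmetic.

Almost every table passes this check. By Cramer's rule, passing is the nonvanishing of a polynomial in the table, so it suffices to exhibit one real table that passes. With $\epsilon_j$ the unit vectors, take the eight pairs $(\epsilon_j,\epsilon_k)$ with $j<k$ and $(j,k)\ne(1,2),(3,4)$. Add the pair $(\epsilon_1+\epsilon_3,\epsilon_2-\epsilon_4)$. The equations force $C_{12}=C_{34}$ and all other entries above the diagonal to vanish, so every nonzero solution has rank four.

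## 4. Discussion

### 4.1. Limitations

Identifiability concerns the distribution of the counts and does not guarantee precise estimates. In particular, it does not remove the sensitivity to priors that TCZ found for small groups.

The results rely on the logistic link, on the absence of group-by-stratum interactions, and on correct census denominators. For tables with empty cells, Theorem 1 is exact, but Theorems 2–4 leave a gap between necessary and sufficient conditions. We have not run the check of Section 3.2 on the Wayne County tables.

### 4.2. Conclusion

For a positive table, the model has two global identifiability thresholds. If any degree of missingness is allowed, the stratum totals must identify incidence on their own. If some stratum has half of its labels, it is enough to separate missingness driven by race/ethnicity from missingness driven by the stratum. For age-sex designs with up to nine bands and five groups, the check in Section 3.2 can be made from the census before any case data are collected.

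#### 4.2.1. Extensions and future work

It would be useful to have an exact version of Theorem 2 for arbitrary patterns of empty cells. Rates of estimation near parameter values with singular Fisher information also remain to be determined.

## Appendix A. Lemmas for the identifiability proofs

### A.1. Classification of twins

**Lemma A.1.** *Let $\theta'$ be a twin of $\theta$. Restrict $u,u',r$ and the rows of $\boldsymbol\Pi$ to a nonempty set of complete strata, the first of which is labelled $1$. Exactly one of the following holds.*

1. *$u$ and $u'$ are constant, and $\operatorname{rank}\boldsymbol\Pi<J$.*
2. *$u,v'$ are constant and $u',v$ are not. Here $s\propto1/(\mathbf 1+u_1v)$ and $r\propto\mathbf 1+v_1'u'$.*
3. *$u',v$ are constant and $u,v'$ are not. Here $\boldsymbol\Pi s\propto\mathbf 1+v_1u$.*
4. *None of $u,v,u',v'$ is constant, and there are real $\xi,\zeta$ with $\xi\zeta\ne1$ such that*

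$$
\omega_j:=\frac{1+\xi v_j}{\zeta+v_j}>0,\qquad u=\boldsymbol\Pi\omega,\tag{6}
$$

$$
r_is_j=\frac{\xi\zeta-1}{(\xi-u_i)(\zeta+v_j)},\qquad u_i'v_j'=\frac{\zeta u_i-1}{\xi-u_i}\,\omega_j .\tag{7}
$$

*Conversely, (6) and (7) imply (2) and (3) on these strata.*

We call these the four *types* of twin.

*Proof.* The $2\times2$ minors of the matrix $(1+u_iv_j)$ are $(u_i-u_k)(v_j-v_l)$. So this matrix has rank two if $u$ and $v$ are both nonconstant, and rank one otherwise. By (2), the matrix $(1+u_i'v_j')$ has the same rank. The vectors $v$ and $v'$ cannot both be constant, since (2) would then make $s$ constant.

*Rank one.* Suppose $u$ and $u'$ are both constant. Then $r$ is constant by (2). So $\boldsymbol\Pi s$ is constant while $s$ is not, which gives type 1.

Suppose $u'$ is nonconstant. Then $v'$ is constant, so $v$ is nonconstant, so $u$ is constant. Separating the row and column factors in (2) gives type 2. If $u$ is nonconstant, the same reasoning and (3) give type 3.

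*Rank two.* Dividing (2) by $r_is_j$ gives

$$
[\mathbf 1\ u]\,[\mathbf 1\ v]^T=(1/r)(1/s)^T+(u'/r)(v'/s)^T .
$$

Both sides have rank two. Comparing column spaces and row spaces, we can write

$$
1/r=\alpha_0\mathbf 1+\alpha_1u,\qquad 1/s=\delta_0\mathbf 1+\delta_1v .
$$

The matrix $(u'/r)(v'/s)^T=[\mathbf 1\ u](\mathrm{Id}_2-\alpha\delta^T)[\mathbf 1\ v]^T$ has rank one. Hence $\det(\mathrm{Id}_2-\alpha\delta^T)=0$, that is, $\alpha_0\delta_0+\alpha_1\delta_1=1$. Using this identity,

$$
\frac{u_i'v_j'}{r_is_j}=(\delta_0u_i-\delta_1)(\alpha_0v_j-\alpha_1).
$$

Put $\nu_j=s_j(\alpha_0v_j-\alpha_1)$. Then $\nu\propto v'$, so the entries of $\nu$ are nonzero and have a common sign. The same identity gives $s_j-\alpha_0=-\delta_1\nu_j$. Thus (3) becomes

$$
\alpha_1u=-\delta_1\boldsymbol\Pi\nu .
$$

Since $s$ is nonconstant, $\delta_1\ne0$, and therefore $\alpha_1\ne0$. Set

$$
\xi=-\alpha_0/\alpha_1,\qquad \zeta=\delta_0/\delta_1,\qquad \omega=-\delta_1\nu/\alpha_1 .
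$$

Then $\xi\zeta-1=-1/(\alpha_1\delta_1)\ne0$, and substitution gives (6) and (7). The entries of $\omega$ have a common sign and $\boldsymbol\Pi\omega=u$, so $\omega$ is positive.

*Converse.* Equation (2) follows from the identity

$$
(\xi-u_i)(\zeta+v_j)+(\zeta u_i-1)(1+\xi v_j)=(\xi\zeta-1)(1+u_iv_j).
$$

Also $r_is_j=(\xi-\omega_j)/(\xi-u_i)$. So $\sum_j\pi_{ij}r_is_j=1$ by (6), which is (3). ∎

### A.2. A spanning lemma

**Lemma A.2.** *Let $w\in\mathbb R^I$, let $Y\subset\mathbb R^I$ be a subspace, and put $Y_t=\{y\in Y:wy=ty\}$. Suppose that $\dim Y\le2n$ and that $\dim Y_t\le n$ for every real $t$. Then there are vectors $g_1,\dots,g_n$ such that no nonzero $y\in Y$ is orthogonal to all the $g_l$ and $wg_l$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. For $g\in\mathbb R^I$, let

$$
Y'=\{y\in Y:\ g^Ty=g^T(wy)=0\}.
$$

It suffices to show that, for almost every $g$, the space $Y'$ satisfies the hypotheses with $n-1$ in place of $n$.

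Only finitely many $Y_t$ are nonzero, and almost every $g$ is orthogonal to none of these. So $\dim Y'_t\le n-1$ for all $t$. If $\dim Y\le n$, then likewise $\dim Y'\le n-1\le2n-2$.

Suppose instead that $\dim Y>n$. Then $\dim Y\ge2$ and each $Y_t$ is a proper subspace of $Y$. Choose $y\in Y$ with $wy\notin\mathbb Ry$, and choose $y'\in Y\setminus\mathbb Ry$. The polynomial

$$
(g^Ty)\,g^T(wy')-(g^Ty')\,g^T(wy)
$$

is nonzero at any $g$ that is orthogonal to $y$ but to neither $y'$ nor $wy$. Such $g$ exist. So for almost every $g$, the two equations defining $Y'$ are independent on $Y$, and $\dim Y'=\dim Y-2$. ∎

## Appendix B. Proof of Theorem 2

**1 implies 2.** If (H.a) fails, take $\gamma=0$ and all $p_{ij}=0.9$. Theorem 3(c), proved independently below, gives a twin.

If (H.b) fails, let $w=\mathbf Eb/\mathbf Ea\in\mathcal S_2$. Since $\mathbf 1+1/w=(\mathbf 1+w)/w$, we also have $1/w\in\mathcal S_2$. Exchanging $a$ and $b$ if necessary, we may assume that some $w_i\le1$. Then (5) is a pair of twins with $\bar p_i=1/(1+w_i)\ge\frac12$.

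**2 implies 3.** Let $\theta'$ be a twin of $\theta$, and apply Lemma A.1 to all strata. Type 1 is excluded by (H.a).

For type 2, put $a=\lambda/(\mathbf 1+u_1v)$, $b=u_1va$ and $w=v_1'u'$. The ratio of expected unlabelled to expected labelled cases in stratum $i$ is $(\mathbf Eb)_i/(\mathbf Ea)_i$ under $\theta$. Under $\theta'$ it is $w_i$. Hence $w\in\mathcal R(\mathbf E)$. Moreover $w$ is nonconstant, $\log w\in V$ and $\mathbf 1+w\propto r$. So $w\in\mathcal S_2$, contrary to (H.b). Type 3 is type 2 with $\theta$ and $\theta'$ exchanged.

For type 4, consider the four positive vectors

$$
\lambda',\qquad \lambda'v,\qquad \lambda\propto\lambda'(\zeta\mathbf 1+v),\qquad \lambda\omega\propto\lambda'(\mathbf 1+\xi v).
$$

They lie in the plane with basis $\lambda',\lambda'v$. Up to scale, their coordinates are $(1,0)$, $(0,1)$, $(\zeta,1)$ and $(1,\xi)$. Furthermore,

$$
\frac{\mathbf E\lambda'}{\mathbf E\lambda}=\frac1r,\qquad \frac{\mathbf E(\lambda\omega)}{\mathbf E\lambda}=u,\qquad \frac{\mathbf E(\lambda'v)}{\mathbf E\lambda'}\propto u'.
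$$

The first two relations are (3) and (6). The third is (6) with $\theta$ and $\theta'$ exchanged, since (7) shows that the vector playing the role of $\omega$ is then proportional to $v$. Thus the logarithms of the images of all four vectors under $\mathbf E$ agree modulo $V$.

If $\zeta\ne0$, the first three vectors are pairwise non-proportional. If $\xi\ne0$, so are the first, third and fourth, because $\xi\zeta\ne1$.

Among three pairwise non-proportional positive vectors in a plane, one is a positive combination of the other two. After rescaling, we may therefore call them $a$, $b$ and $a+b$. Then $w=\mathbf Eb/\mathbf Ea$ is nonconstant by (H.a), and both $\log w$ and $\log(\mathbf 1+w)$ lie in $V$. This contradicts (H.b).

Hence $\xi=\zeta=0$. Now (6) is (4), so $\theta^*$ is equivalent to $\theta$. By (7), $s\propto1/v$, so $\lambda'\propto\lambda^*$. Lemma 1 gives $\theta'=\theta^*$.

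**3 implies 1.** If $\theta^*$ is a twin of $\theta$, then (4) holds, and $v$ is nonconstant by Lemma 1. All $\pi_{ij}$ are positive and $p\mapsto p/(1-p)$ is strictly convex. Jensen's inequality gives

$$
1=\sum_j\pi_{ij}\frac{p_{ij}}{1-p_{ij}}>\frac{\bar p_i}{1-\bar p_i}.
$$

So $\bar p_i<\frac12$ for every $i$. ∎

For a table with empty cells, the same argument on the complete strata shows that any twin has type 4 with $\xi=\zeta=0$. Jensen's inequality then gives $\bar p_i<\frac12$ on those strata. This proves the extension stated after Theorem 2.

## Appendix C. Proof of Theorem 3

**(a)** Apply Lemma A.1 to the complete strata, on which $\boldsymbol\Pi$ is injective. Type 1 is excluded, and $\theta$ determines which of the other types can occur. By Lemma 1, it suffices to show that $\theta$ determines $s$ up to scale.

This is explicit for type 2. For type 3 it follows from the injectivity of $\boldsymbol\Pi$.

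For type 4, the equation $u=\boldsymbol\Pi\omega$ determines $\omega$. The pair $(\xi,\zeta)$ then solves the linear system

$$
\xi v_j-\zeta\omega_j=\omega_jv_j-1,\qquad j=1,\dots,J.
$$

The solution is unique unless $\omega=\kappa v$ for some $\kappa>0$. In that case every $v_j$ is a root of $\kappa t^2-(\xi-\kappa\zeta)t-1$. This quadratic has only one positive root, whereas $v$ is nonconstant. So $\zeta$ is unique, and (7) determines $s$ up to scale.

**(b)** Apply Lemma A.1 to strata $i$ and $k$. Since $u_i\ne u_k$, every twin has type 3 or type 4. Twins of type 3 lie in the closed set $\{z_i^T\gamma'=z_k^T\gamma'\}$, which does not contain $\theta$. It remains to show that there are finitely many twins of type 4.

For such a twin, (3) and (7) give $\sum_j\pi_{ij}/(\zeta+v_j)=(\xi-u_i)/(\xi\zeta-1)$. Hence

$$
\sum_j\pi_{ij}\frac{1+u_kv_j}{\zeta+v_j}
=u_k+(1-\zeta u_k)\frac{\xi-u_i}{\xi\zeta-1}
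=\frac{\xi-u_i-u_k+\zeta u_iu_k}{\xi\zeta-1}.
$$

The right side is symmetric in $i$ and $k$. So $\zeta$ is a zero of

$$
R(t)=\sum_j\frac{\pi_{ij}(1+u_kv_j)-\pi_{kj}(1+u_iv_j)}{t+v_j},
$$

a rational function that depends only on $\theta$. It is not identically zero, because $u_i\ne u_k$ implies

$$
R(1/u_k)=u_k\Big(1-\sum_j\pi_{kj}\frac{1+u_iv_j}{1+u_kv_j}\Big)\ne0 .
$$

There are therefore at most $J-1$ values of $\zeta$. Each gives at most one twin, by (7) and Lemma 1.

**(c)** When $\gamma=0$, the probabilities $p_{ij}=p_j$ do not depend on $i$. Let $x\ne0$ satisfy $\mathbf Ex=0$. For small $\varepsilon$, take

$$
\lambda'=\lambda+\varepsilon x,\qquad p_j'=p_j\lambda_j/\lambda_j',\qquad \beta'=\beta,\qquad\gamma'=0 .
$$

This preserves the means of all $X_{ij}$ and of all totals, so it gives twins arbitrarily close to $\theta$.

The final statement of the theorem follows because, for a positive table, (A) makes $\mathbf Z\gamma$ nonconstant whenever $\gamma\ne0$. ∎

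## Appendix D. Proof of Theorem 4

The set of parameter values that have a twin is the projection of a $\sigma$-compact set. It is therefore measurable, and we may use Fubini's theorem.

### D.1. Part (a) under (P.a)

Apply Lemma A.1 to the three strata. Outside a null set, $u$ has three distinct entries and $v$ is nonconstant, so every twin has type 4.

Put $\tilde u=v_1u$ and $\tilde v=v/v_1$. Equation (6) remains true for $(\tilde u,\tilde v)$, with $(v_1\xi,\zeta/v_1)$ in place of $(\xi,\zeta)$. Fix $\lambda$, $\beta$ and $\tilde v$. The remaining coordinates are $(\eta_1,\gamma)$, and $\log\tilde u_i=-\eta_1-z_i^T\gamma$.

Suppose first that the three covariate vectors are affinely independent. Then $(\eta_1,\gamma)\mapsto\log\tilde u$ is a linear map onto $\mathbb R^3$. Equation (6) confines $\tilde u$ to a smooth image of an open subset of $\mathbb R^2$, which is a null set in $\mathbb R^3$. So almost no $(\eta_1,\gamma)$ gives a twin.

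Suppose instead that they are collinear. The restriction of $V$ to the three strata is then spanned by $\mathbf 1$ and $\log u$. By (7), each of the vectors $(\xi-u_i)_i$ and $(\zeta u_i-1)_i$ has constant sign, and the logarithm of its absolute value lies in this span.

If $\xi\ne0$, the function $x\mapsto\log|\xi-e^x|$ is strictly convex or strictly concave on any interval where it is defined. It cannot agree with an affine function at three points of such an interval. Hence $\xi=0$, and the same argument gives $\zeta=0$. Now (6) forces $\tilde u=\boldsymbol\Pi(1/\tilde v)$, which again holds only for a null set of $(\eta_1,\gamma)$.

### D.2. Part (a) under (P.b)

Let $L$ be the space of arrays $(z_i^Th+k_j)$ indexed by the cells with $E_{ij}>0$. By (A), it has dimension $n=J+K$. The parameter $\theta$ corresponds smoothly and bijectively to the pair $(\ell,\log q)\in L\times L$, where

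$$
\ell_{ij}=\log(\mu_{ij}/E_{ij}),\qquad q_{ij}=u_iv_j .
$$

The vector of expected totals is $\tau(\ell)=\big(\sum_jE_{ij}e^{\ell_{ij}}\big)_i$. The derivative of $\tau$ sends $y\in L$ to $\big(\sum_j\mu_{ij}y_{ij}\big)_i$. Up to positive row and column scalings, its matrix is the one in (P.b).

Let $C$ be the set where this derivative is not injective. By (P.b) and analyticity, $C$ is null. So $\tau(C)$ has zero $n$-dimensional Hausdorff measure. Off $C$, the map $\tau$ is locally bi-Lipschitz onto its image. It follows that $\tau^{-1}(\tau(C))$ is null.

Fix $\ell$ outside this null set. Every point of $\tau^{-1}(\tau(\ell))$ is then isolated, so this fiber is countable. A twin must have its log rates $\ell'$ in the fiber, with $\ell'\ne\ell$. It therefore suffices to show that each such $\ell'$ gives a twin for only a null set of $\log q$.

Put $c=e^{\ell'-\ell}$. By (2), a twin requires that

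$$
q'=c(\mathbf 1+q)-\mathbf 1
$$

be positive, with $\log q'\in L$. The set of $\log q\in L$ for which $q'$ is positive is open and convex. On it, the projection of $\log q'$ onto $L^\perp$ is analytic. So this projection vanishes either on a null set or identically.

Suppose it vanishes identically. Take $q=t/c$ for large $t$, which is allowed because $L$ contains $\log c$ and the constants. Then $q'=t\mathbf 1+c-\mathbf 1$, and so

$$
t\log\big(\mathbf 1+(c-\mathbf 1)/t\big)\in L .
$$

Letting $t\to\infty$ gives $c-\mathbf 1\in L$. But $\tau(\ell')=\tau(\ell)$ says that $\sum_j\mu_{ij}(c_{ij}-1)=0$ for all $i$. Thus $c-\mathbf 1$ is a nonzero null vector of the derivative of $\tau$ at $\ell$. This contradicts $\ell\notin C$.

### D.3. Part (b)

At a point with $\gamma=0$ and $\eta$ constant, all $p_{ij}$ equal a single number $p$. If (P.b) fails, the derivative of $\tau$ has a nonzero null vector $y\in L$. Move $\ell$ in the direction $y$ and $\log q$ in the direction $y/(1-p)$.

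The derivative of $\log(\mu_{ij}p_{ij})$ in this direction is $y_{ij}-y_{ij}=0$. The totals also have derivative zero. So every Poisson mean has derivative zero, and the Fisher information is singular.

### D.4. Part (c)

Fix $\lambda$. The two rows of $\boldsymbol\Pi$ differ, so there is a positive nonconstant $v$ for which $\boldsymbol\Pi v^{-2}$ is nonconstant. Rescale $v$ so that $u=\boldsymbol\Pi(1/v)$ has $u_1=1$. Together with any $\beta$, this defines a parameter value $\theta_0$ that satisfies (6) with $\xi=\zeta=0$.

At this point, the Jacobian of $(\xi,\zeta)\mapsto\boldsymbol\Pi\omega$ is $[\mathbf 1\ \ {-\boldsymbol\Pi v^{-2}}]$, which is invertible. By the implicit function theorem, (6) has a solution near $(0,0)$ for every $\theta$ near $\theta_0$.

The right sides of (7) are then positive, and each is a row factor times a column factor. Since $V=\mathbb R^2$, they define a value $\theta'\in\Theta$. It is equivalent to $\theta$ by Lemma A.1, and it differs from $\theta$ because $s$ is nonconstant. ∎

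## Appendix E. Proof of Theorem 5

We use two standard facts.

- The common zero set of finitely many real-analytic functions on an open set is a countable union of smooth submanifolds (Bierstone and Milman, 1988). This applies to $\mathcal S_1$ and $\mathcal S_2$.
- If $0$ is a regular value of a smooth map $\Phi(x,\mathbf E)$, then it is a regular value of $\Phi(\cdot,\mathbf E)$ for almost every $\mathbf E$. This is the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2).

For a submanifold $\mathcal M\subset\mathcal S$, define

$$
\Phi(a,b,w;\mathbf E)=\mathbf Eb-w\,(\mathbf Ea),\qquad a,b\in(0,\infty)^J,\quad w\in\mathcal M .
$$

It has a zero exactly when $\mathcal R(\mathbf E)$ meets $\mathcal M$. At a zero, the image of its derivative in $(a,b,w)$, divided entrywise by $\mathbf Ea$, is

$$
W+wW+T_w\mathcal M,\qquad W=\{\mathbf Ex/\mathbf Ea:\ x\in\mathbb R^J\}.\tag{8}
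$$

The space $W$ has dimension at most $J$, and it contains the independent vectors $\mathbf 1$ and $w$.

**(a)** Almost every table has all of its $J\times J$ minors nonzero. For such a table, if $\mathbf Eb/\mathbf Ea$ takes one value $t$ in $J$ strata, then $b=ta$ and the ratio is constant. So only admissible points of $\mathcal S$ can lie in $\mathcal R(\mathbf E)$. Admissibility is an open condition, so these points form a countable union of submanifolds. Fix one of them, $\mathcal M$.

At a zero of $\Phi$, the gradient of $\Phi_i$ with respect to row $i$ of $\mathbf E$ is $b-w_ia$. This is nonzero, since otherwise $w$ would be constant. Hence $0$ is a regular value of $\Phi$, and therefore of $\Phi(\cdot\,;\mathbf E)$ for almost every $\mathbf E$.

On the other hand, $W$ is spanned by $\mathbf 1$, $w$ and at most $J-2$ further vectors. So the space (8) has dimension at most

$$
d(\mathcal S)+2(J-2)<I .
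$$

No zero of $\Phi(\cdot\,;\mathbf E)$ can then be a regular point. Thus, for almost every $\mathbf E$, there is no zero. Taking the countable union over $\mathcal M$ proves (a).

**(b)** Choose $\mathcal M$ and an admissible $w\in\mathcal M$ that attain $d(\mathcal S)$. Let

$$
Y=\big(T_w\mathcal M+\operatorname{span}\{\mathbf 1,w,w^2\}\big)^\perp .
$$

Then $\dim Y=I-d(\mathcal S)\le2(J-2)$. A vector in $Y_t$ is supported on the at most $J-1$ strata where $w_i=t$, and it is orthogonal to $\mathbf 1$. So $\dim Y_t\le J-2$. Lemma A.2 gives vectors $g_1,\dots,g_{J-2}$ with

$$
T_w\mathcal M+\operatorname{span}\{\mathbf 1,w,w^2,g_l,wg_l:\ l\le J-2\}=\mathbb R^I .\tag{9}
$$

Choose $0<w_-<\min_iw_i$ and $w_+>\max_iw_i$, and put $f=(w_+\mathbf 1-w)/(J-1)$. For small $\varepsilon>0$, the table $\mathbf E_0$ with columns

$$
w-w_-\mathbf 1,\qquad f+\varepsilon g_1,\ \dots,\ f+\varepsilon g_{J-2},\qquad f-\varepsilon\sum_lg_l
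$$

is positive. Put

$$
a=\frac{(1,\dots,1)}{w_+-w_-},\qquad b=\frac{(w_+,w_-,\dots,w_-)}{w_+-w_-}.
$$

Then $\mathbf E_0a=\mathbf 1$ and $\mathbf E_0b=w$, so $(a,b,w)$ is a zero of $\Phi(\cdot\,;\mathbf E_0)$. Here $W$ contains $\mathbf 1$, $w$ and every $g_l$. By (9), the space (8) is all of $\mathbb R^I$.

The implicit function theorem now gives a nearby zero for every table near $\mathbf E_0$. Since $\mathcal R(t\mathbf E)=\mathcal R(\mathbf E)$ for $t>0$, the resulting open set can be taken to be a cone. It therefore contains integer tables.

**(c)** If $J$ strata share a covariate vector, no point of $\mathcal S_1$ is admissible. Otherwise, the points of $\exp V$ that separate distinct covariate vectors are admissible, and they form a dense open subset of $\exp V$.

For $\mathcal M\subset\mathcal S_1$ we have $T_w\mathcal M\subset wV$, with equality when $\mathcal M=\mathcal S_1$. Dividing by $w$ turns $wV+\operatorname{span}\{\mathbf 1,w,w^2\}$ into $V+\operatorname{span}\{w,1/w\}$. By analyticity, the dimension of this last space attains its maximum on a dense open subset of $\exp V$. This proves the formula.

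**(d)** By the proof of (c), an admissible point $w$ attaining $d(\mathcal S_1)$ can be chosen arbitrarily close to $\mathbf 1$. Carry out the construction in (b) with this $w$, taking $w_-$ and $w_+$ close to $1$. We obtain an open set of tables, each with a zero $(a,b,w)$ of $\Phi$ for which all the ratios $b_j/(a_jw_i)$ are close to $1$.

These ratios are the odds $p_{ij}/(1-p_{ij})$ at the parameter value with a twin that was constructed in the proof of Theorem 1. So all $\bar p_i$ are as close to $\frac12$ as we wish. By (a), applied to $\mathcal S_2$, almost every table in this open set satisfies (H.a) and (H.b). ∎
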